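# Optimal Community Detection in General Hypergraph with Heterogeneous Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of one community in a hypergraph network seldom behave identically, and the hypergraph embedding model of Zhen and Wang allows for this by giving each vertex its own latent vector. Their error bound for community detection decays polynomially in the expected degree, and requires nearly identical embeddings within each community. In this article, we obtain the optimal error for communities that are connected sets of arbitrary shape, in an embedding space of arbitrary dimension. A likelihood procedure misclassifies a fraction $\exp\{-(1-o(1))I_n\}$ of the vertices, where $I_n$ is the smallest Chernoff information between two vertices of different communities. Unless the separation vanishes quickly, a local minimax lower bound matches this exponent and places the exact recovery threshold at $I_n=\log n$. The analysis rests on the minimax rate of hypergraph estimation, which we determine at every sparsity level and embedding dimension.

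**Keywords:** Chernoff information, exact recovery, latent space model, non-uniform hypergraph, sparse network

## 1 Introduction

Coauthored papers, protein complexes and group conversations each tie together several entities at once, and are naturally recorded as hyperedges. A basic task is to divide the vertices of such a network into communities. Two features make this difficult in practice. Each vertex belongs to few hyperedges, and vertices of the same community differ from one another.

Sparsity is well understood under the hypergraph stochastic block model (hSBM), in which members of a community are interchangeable. Ghoshdastidar and Dukkipati (2017) proved consistency of spectral partitioning, and Chien et al. (2019) found the minimax misclassification rate in a homogeneous model. Zhang and Tan (2023) and Dumitriu and Wang (2023) located the exact recovery threshold for uniform and non-uniform hypergraphs, extending the Chernoff–Hellinger threshold of Abbe and Sandon (2015). Degree-corrected models add one scalar for each vertex (Ke et al., 2019; Deng et al., 2023). For graphs, exponential rates under richer heterogeneity are known in two-community latent eigenmodels (Gao et al., 2022) and popularity-adjusted block models (Dreveton et al., 2025).

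The hypergraph embedding model (HEM) of Zhen and Wang (2023) gives every vertex a vector in $\mathbb R^r$. Let $d_n$ be the order of the expected degree and $\Delta_n$ the separation between community centers. Their Theorem 1 bounds the squared estimation error by $O_p(r\log n/d_n)$, and their Theorem 2 bounds the community detection error by $O_p(r\log n/(d_n\Delta_n^2))$. The latter needs $d_n\gg r\log n$ and a within-community variance that tends to zero. They leave open whether the sharper results for homogeneous block models extend to HEM. The closest later work is Zhu et al. (2026), on a directed version of the model. They prove exact recovery when the within-community variation is small relative to the separation, and give a necessary condition for it. Their estimation bound retains the factor $\log n$, so it is uninformative at logarithmic degree.

In this paper, we answer the question of Zhen and Wang with the sharp exponent. We replace community centers by many local templates, join neighboring templates into communities, and assign each vertex by likelihood. The contribution has three parts.

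1. We bound the expected community detection error by $\exp\{-(1-o(1))I_n\}$ (Theorem 2). A community may be non-convex and much wider than the gap to its neighbors. For a fixed geometry, consistency needs only $d_n\to\infty$, whatever the value of $r$.
2. We show that the exponent cannot be improved near any given instance, under two conditions that hold whenever the separation is of constant order (Theorem 3). This gives a sharp exact recovery threshold for HEM.
3. We show that the estimator of Zhen and Wang attains the rate $\min\{r/d_n,\ d_n^{-1+1/m},\ 1\}$ in hypergraphs of range $m$, and that this rate is minimax (Theorem 1).

Section 2 fixes notation, and Section 3 describes the model and the procedure. Section 4 states the theory, which Section 5 applies to two examples. Section 6 concludes, and all proofs are in the Appendix.

## 2 Preliminaries

The potential hyperedges of a hypergraph on $[n]$ with range $m$ form the family $\mathcal E$ of non-empty subsets with at most $m$ elements. Write $\varphi=|\mathcal E|\asymp n^m$. As in Zhen and Wang (2023), each $e\in\mathcal E$ is padded with $m-|e|$ copies of a null vertex $n+1$. For a symmetric $m$th-order tensor $T$ of dimension $n+1$, let $T_e$ be the entry at the padded index, and let $|T|_{\mathcal E}^2=\sum_{e\in\mathcal E}T_e^2$. The norms $\|T\|_F$ and $\|T\|_\infty$ involve all entries.

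Let $\mathcal T(q,R)$ be the class of tensors
$$T=\sum_{k=1}^q X^{(1)}_{\cdot k}\circ\cdots\circ X^{(m)}_{\cdot k}$$
whose factor matrices have rows of Euclidean norm at most $R$. Hölder's inequality gives $\|T\|_\infty\le R^m$. The difference of two members lies in $\mathcal T(2q,\sqrt2R)$, and membership is preserved when each mode is restricted to a subset of its indices.

Throughout, $m\ge2$, $c_0\ge1$ and $\kappa\in(0,1)$ are fixed. Positive constants $c,C$ depend only on them and may change between occurrences, and $n$ exceeds such a constant. Every other quantity may vary with $n$.

## 3 Community detection in hypergraph

### 3.1 Hypergraph embedding

Each vertex has an embedding $\alpha_i\in\mathbb R^r$ with $\|\alpha_i\|_2\le c_0$, and $\alpha_{n+1}=r^{-1/2}\mathbf 1_r$. Let $\Omega$ be the set of resulting tensors $\Theta=\sum_{k=1}^r\alpha_{\cdot k}\circ\cdots\circ\alpha_{\cdot k}$. Their entries lie in $[-B,B]$, where $B=c_0^m$. For a sparsity factor $s_n\in(0,1]$, put
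$$\sigma(x)=\frac1{1+e^{-x}},\qquad p(x)=s_n\sigma(x),\qquad g(x)=\log\frac{p(x)}{1-p(x)},\qquad d_n=n^{m-1}s_n .$$
Under HEM with true embedding $\alpha^*$, the hyperedge indicators $a_e$, $e\in\mathcal E$, are independent Bernoulli variables with means $p(\theta_e^*)$. Every vertex has expected degree of order $d_n$. The negative log-likelihood is
$$\mathcal L(\Theta)=-\frac1\varphi\sum_{e\in\mathcal E}\big\{a_eg(\theta_e)+\log(1-p(\theta_e))\big\}.$$
The true assignment $\psi^*:[n]\to[K]$, with $K\ge2$, is estimated under the loss
$$\operatorname{err}(\psi^*,\hat\psi)=\min_{\pi\in S_K}\frac1n\sum_{i=1}^n\mathbf 1\{\psi_i^*\ne\pi(\hat\psi_i)\}.$$

### 3.2 Vertex profiles

Embeddings need not be identifiable, so we compare vertices through their linking behavior. Let $\mathcal U$ be the family of subsets of $[n]$ with at most $m-1$ elements, including the empty set. The *profile* of vertex $j$ is the function
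$$\theta_j(u)=\sum_{k=1}^r\alpha_{jk}\,\alpha_{n+1,k}^{\,m-1-|u|}\prod_{v\in u}\alpha_{vk},\qquad u\in\mathcal U .$$
It equals $\theta_{u\cup\{j\}}$ when $j\notin u$. Let $\|f\|^2=|\mathcal U|^{-1}\sum_{u\in\mathcal U}f(u)^2$, and let $\|f\|_{-S}$ be defined by the same formula with the sum restricted to $u$ disjoint from $S$.

The distance and the Chernoff information between vertices $j$ and $l$ are $\rho_{jl}=\|\theta_j^*-\theta_l^*\|$ and
$$I_{jl}=\max_{0\le t\le1}\ -\sum_{u\in\mathcal U}\log\Big\{p_{ju}^{1-t}p_{lu}^{t}+(1-p_{ju})^{1-t}(1-p_{lu})^{t}\Big\},$$
where $p_{ju}=p(\theta_j^*(u))$. Lemma 1 in the Appendix implies
$$c\,d_n\rho_{jl}^2\le I_{jl}\le C\,d_n\rho_{jl}^2. \tag{1}$$

### 3.3 Template likelihood procedure

Besides the specification of $\Omega$ and $s_n$, the procedure takes $K$ and one tuning parameter $\eta$.

**Step 1 (templates).** For each $i\in\{0,1,\dots,n\}$, delete vertex $i$ and all potential hyperedges containing it, where $i=0$ deletes nothing. Fit HEM to the remainder by maximum likelihood, and let $\hat\theta_j$, $j\ne i$, be the fitted profiles. Consider disjoint groups $S_1,\dots,S_L\subset[n]\setminus\{i\}$, each with at least $4\eta n$ vertices and with at least $(1-3\eta)n$ vertices in total. Choose $L$, the groups and functions $f_1,\dots,f_L:\mathcal U\to[-B,B]$ to minimize
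$$\max_{l\le L}\ \max_{j\in S_l}\ \|\hat\theta_j-f_l\|_{-\{i,j\}}. \tag{2}$$
The $f_l$ are the *templates of run $i$*. There are at most $1/(4\eta)$ of them.

**Step 2 (linkage).** Cluster the templates of run $0$ by single linkage in $\|\cdot\|$, merging the two closest clusters until $K$ remain. If there are fewer than $K$ templates, the output is arbitrary.

**Step 3 (assignment).** For each $i\in[n]$, select the template $f$ of run $i$ that maximizes
$$\sum_{u\not\ni i}\big\{a_{u\cup\{i\}}\,g(f(u))+\log(1-p(f(u)))\big\}. \tag{3}$$
Let $\hat\psi_i$ be the cluster of the run-$0$ template nearest to $f$ in $\|\cdot\|_{-\{i\}}$.

Leave-one-out refinement is due to Gao et al. (2017). Criterion (2) is a form of the gather clustering of Aggarwal et al. (2006). Discarding sparse points before single linkage is a familiar idea from density clustering (Chaudhuri and Dasgupta, 2010).

## 4 Asymptotic theory

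### 4.1 Optimality in estimating $\Theta^*$

We use the loss $\operatorname{MSE}(\Theta,\Theta^*)=\varphi^{-1}|\Theta-\Theta^*|_{\mathcal E}^2$. The squared Hellinger loss of Zhen and Wang (2023) is of order $s_n\operatorname{MSE}$. Define
$$\epsilon_n=\min\{r/d_n,\ d_n^{-1+1/m},\ 1\},\qquad k_n=\min\{r,\lceil d_n^{1/m}\rceil\}.$$
If $d_n\ge1$, then $1/d_n\le\epsilon_n\le k_n/d_n\le2\epsilon_n$. The random part of the log-likelihood ratio is
$$G(\Theta)=\sum_{e\in\mathcal E}\{a_e-p(\theta_e^*)\}\{g(\theta_e)-g(\theta_e^*)\}.$$
The following proposition shows that it fluctuates as though there were only $nk_n$ parameters.

**Proposition 1.** *If $d_n\ge1$ and $\delta^2\ge nk_n/s_n$, then*
$$E\sup_{\Theta\in\Omega,\ |\Theta-\Theta^*|_{\mathcal E}\le\delta}G(\Theta)\le C\delta\sqrt{s_nnk_n}.$$

**Theorem 1.** *Let $\xi\ge0$ be deterministic, and let $\widehat\Theta\in\Omega$ satisfy $\mathcal L(\widehat\Theta)\le\mathcal L(\Theta^*)+\xi$. For every $t\ge0$, with probability at least $1-e^{-t}$,*
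$$\operatorname{MSE}(\widehat\Theta,\Theta^*)\le C\Big(\epsilon_n+\frac t{nd_n}+\frac\xi{s_n}\Big).$$
*Conversely, every estimator $\widetilde\Theta$ satisfies $\sup_{\Theta^*\in\Omega}E\operatorname{MSE}(\widetilde\Theta,\Theta^*)\ge c\epsilon_n$.*

The penalized estimator of Zhen and Wang (2023) is covered with $\xi=\lambda_nJ(\alpha^*)$, the value of their penalty at the truth. Theorem 1 removes the logarithm from their rate, and shows that $r$ ceases to matter once it exceeds $d_n^{1/m}$.

The constraint defining $\Omega$ bounds the max-qnorm of $\Theta$. The rates obtained under such constraints by Cai and Zhou (2013) for matrices and by Ghadermarzy et al. (2019a, b) for tensors correspond to $d_n^{-1/2}$, which $\epsilon_n$ improves for $m\ge3$. Zhou and Zhu (2026) obtain a logarithm-free parametric rate with a different estimator, when the mean tensor itself has low rank.

### 4.2 Optimality in community detection

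Fix a set $V_0\subset[n]$ of *regular* vertices that meets every community. The main case is $V_0=[n]$, and a smaller set allows for outliers. Define
$$\gamma_n=\min\rho_{jl},\qquad I_n=\min I_{jl},$$
where both minima are over $j,l\in V_0$ with $\psi_j^*\ne\psi_l^*$. We suppose that $\gamma_n>0$. By (1), $I_n\asymp d_n\gamma_n^2$. The following assumptions involve a number $\zeta>0$, which the procedure does not use.

**Assumption A.** At most $\eta n$ vertices lie outside $V_0$. For every $j\in V_0$, at least $6\eta n$ vertices $l\in V_0$ satisfy $\rho_{jl}\le\zeta\gamma_n$.

**Assumption B.** Any two regular vertices of the same community are joined by a chain of regular vertices whose consecutive distances are at most $\kappa\gamma_n$.

**Assumption C.** For all $j,l,v\in V_0$, $\ \|(\theta_j^*-\theta_l^*)\mathbf 1\{v\in u\}\|\le\zeta\max\{\rho_{jl},\gamma_n\}$.

Assumption A says that regular profiles are not isolated, and $\eta$ may tend to zero. Assumption B identifies the partition, and places no restriction on the diameter or convexity of a community. Assumption C prevents a single vertex from carrying the difference between two profiles. Its left side is at most $C/\sqrt n$, so it holds automatically when $\zeta\gamma_n\sqrt n\ge C$.

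**Theorem 2.** *There is a constant $\zeta_0>0$ with the following property. If Assumptions A–C hold with $\zeta\le\zeta_0$, and*
$$\epsilon_n\gamma_n^{-2}+n^{-1}\le\zeta^2\eta, \tag{4}$$
*then the procedure of Section 3.3 satisfies*
$$E\operatorname{err}(\psi^*,\hat\psi)\le\frac{n-|V_0|}n+\exp\{-(1-C\zeta)I_n\}.$$

The exponent $I_n$ is that of testing between the two least distinguishable vertices of different communities, with all embeddings known. When $\zeta\to0$, learning the embeddings and the shapes of the communities therefore costs nothing to first order. If the embedding is constant on communities and $s_n\to0$, then $I_n$ reduces to first order to the generalized Chernoff–Hellinger divergence of Zhang and Tan (2023) and Dumitriu and Wang (2023).

For the converse, let $j_0,j_1\in V_0$ attain $I_n$, and let $M=\lceil n/d_n^2\rceil$. For $w\in\{0,1\}^M$, let $\mathcal H_w$ be the HEM obtained by adding $M$ vertices, the $k$th of which has the embedding and the label of $j_{w_k}$.

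**Theorem 3.** *Suppose that the hypotheses of Theorem 2 hold with $\zeta\to0$, and that $n\gamma_n^2\to\infty$.*

*(a) Every $\mathcal H_w$ satisfies these hypotheses with $\eta n/(n+M)$ in place of $\eta$, with $(1+\kappa)/2$ in place of $\kappa$, and with some $\zeta'\to0$. Its exponent is $(1+o(1))I_n$, uniformly in $w$.*

*(b) Let $w$ be uniformly distributed, and put $b_n=d_n^{-2}\exp(-I_n-C\sqrt{I_n})$. Every estimator, even one that knows the embeddings and labels of the original vertices, satisfies*
$$E\operatorname{err}\ge c\,b_n,\qquad P(\operatorname{err}=0)\le C/d_n+\exp(-c\,nb_n).$$

Suppose in addition that $V_0=[n]$ and $\log d_n=o(I_n)$. Theorems 2 and 3 then give
$$\inf_{\tilde\psi}\max_wE_w\operatorname{err}=\exp\{-(1+o(1))I_n\}. \tag{5}$$
Since $P(\operatorname{err}>0)\le(n+M)E\operatorname{err}$, the procedure recovers all labels with probability tending to one if $\liminf I_n/\log n>1$. If $\limsup I_n/\log n<1$, then $nb_n\to\infty$, and every estimator fails with probability tending to one. Both $n\gamma_n^2\to\infty$ and $\log d_n=o(I_n)$ hold whenever $\gamma_n$ is bounded away from zero.

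## 5 Examples

### 5.1 Communities concentrated around centers

We first return to the setting of Zhen and Wang (2023). Let $C_k^*$ be the mean embedding of community $k$. For $k_1,\dots,k_m\in[K]$, put $\mathcal B^*_{k_1\dots k_m}=\sum_{j}C^*_{k_1j}\cdots C^*_{k_mj}$, and let $\mathcal B_k^*$ be the slice with first index $k$.

**Corollary 1.** *Suppose that each community has at least $c_1n/K$ vertices, and that $K^{(1-m)/2}\|\mathcal B_k^*-\mathcal B_{k'}^*\|_F\ge\Delta_n>0$ for $k\ne k'$. There are $c_2,c_3,c_4>0$, depending only on $m,c_0,c_1$, with the following property. Let $q_n$ be the fraction of vertices with $\|\alpha_i^*-C^*_{\psi_i^*}\|_2>c_2\Delta_n$. If $K(q_n+\epsilon_n\Delta_n^{-2}+n^{-1})\le c_3$, then the procedure with $\eta=c_1/(8K)$ satisfies*
$$E\operatorname{err}(\psi^*,\hat\psi)\le q_n+\exp(-c_4d_n\Delta_n^2).$$

To compare, let $x_n=r\log n/d_n$, and suppose that $s_n\le1/2$, $K=o(n)$, and $\psi^*$ is the $K$-means partition of $\alpha^*$. The conditions of their Theorem 2 give $Kx_n=o(\Delta_n^2)$ and a within-community variance $J(\alpha^*)=O(x_n^2)$. Markov's inequality gives $q_n=O(x_n^2/\Delta_n^2)$, so Corollary 1 applies. It replaces their bound $O_p(x_n/\Delta_n^2)$ by $q_n$ plus a term smaller than every power of $n$. If $q_n=0$, which permits fluctuations of the same order as the separation, their conditions already imply exact recovery.

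The separation condition must exclude the null index, although the arXiv version of their paper includes it. For example, take $m=3$, $s_n=n^{-3/2}$, and embeddings $(1,-1)$ and $(0,0)$ for the two communities. The slices then differ at the null index. However, only pairwise edges depend on the labels, and almost all vertices lie in no such edge.

### 5.2 Communities of arbitrary shape

Now fix $r$ and $K$. Draw the labels independently with fixed positive proportions, and draw the embeddings in community $k$ independently from a fixed law with compact connected support $A_k\subset\{x:\|x\|_2\le c_0\}$. For independent draws $z_2,\dots,z_m$ from the resulting mixture, put $\sigma_x=\sigma(\sum_jx_jz_{2j}\cdots z_{mj})$ and
$$D=\min_{k\ne l}\ \min_{x\in A_k,\,y\in A_l}\ \max_{0\le t\le1}E\big\{(1-t)\sigma_x+t\sigma_y-\sigma_x^{1-t}\sigma_y^t\big\}.$$

**Corollary 2.** *Suppose that $D>0$, $s_n\to0$ and $d_n\to\infty$, and take $\eta=(\epsilon_n+1/n)^{1/2}$. For almost every sequence of embeddings and labels, Theorems 2 and 3 and identity (5) apply with $V_0=[n]$ and*
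$$I_n=(1+o(1))\frac{D\,d_n}{(m-1)!}.$$
*In particular, for $s_n=a\,n^{1-m}\log n$, the exact recovery threshold is $aD=(m-1)!$.*

If the mixture has a nonsingular second-moment matrix $\Sigma$, then the entrywise power $\Sigma^{\circ(m-1)}$ is positive definite. In that case $D>0$ exactly when the supports are disjoint. Two concentric circles are thus separated at the optimal rate, although their centers coincide.

## 6 Conclusion

This article gives the optimal error exponent and the exact recovery threshold for community detection under HEM, together with the minimax rate of estimation. Three limitations remain. The procedure uses global optimizers, and we make no claim of polynomial running time, in contrast to the efficient algorithms available for block models. The lower bound is shown to match only when $n\gamma_n^2\to\infty$ and $\log d_n=o(I_n)$. Communities with overlapping supports are covered only to the extent that the overlap can be placed outside $V_0$.

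## Appendix: Technical proofs

We write $s,d,\epsilon,\gamma,I$ for $s_n,d_n,\epsilon_n,\gamma_n,I_n$, and put $N=n+1$.

### A.1 Tools and lemmas

We use the following standard results.

**(T1)** Let $Y$ have independent centered entries bounded by $C$, with variances at most $Cs$. For a bounded set $\mathcal S$ containing $0$, with covering numbers $\mathcal N$,
$$E\sup_{T\in\mathcal S}\langle Y,T\rangle\le C\sqrt s\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal S,\|\cdot\|_F,x)}\,dx+C\int_0^\infty\!\log\mathcal N(\mathcal S,\|\cdot\|_\infty,x)\,dx .$$
This combines Bernstein's inequality, Theorem 2.2.23 of Talagrand (2014), and the entropy bounds on his functionals $\gamma_1,\gamma_2$.

**(T2)** Let $Z$ be a supremum of sums of independent centered terms bounded by $b$, each sum having variance at most $v$. Then $P(Z>2EZ+\sqrt{2vx}+4bx)\le e^{-x}$ (Klein and Rio, 2005, Theorem 1.1).

**(T3)** For independent signs $\varepsilon_e$ and 1-Lipschitz maps $\phi_e$ with $\phi_e(0)=0$, $E\sup_T\sum_e\varepsilon_e\phi_e(T_e)\le E\sup_T\sum_e\varepsilon_eT_e$ (Ledoux and Talagrand, 1991, Section 4.2).

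**(T4)** For vectors $x_i,y_j$ of norm at most one, $\sum_{ij}Y_{ij}\langle x_i,y_j\rangle\le2\max_{a,b}a^\top Yb$, the maximum being over sign vectors (Grothendieck's inequality; see Pisier, 2012).

**(T5)** Suppose that parameters indexed by $\{-1,1\}^Q$ have squared Euclidean distance at least $b$ times the Hamming distance, and that neighbors have Kullback–Leibler divergence at most $1/2$. Then the minimax squared error is at least $bQ/16$ (Assouad's lemma; Tsybakov, 2009, Theorem 2.12).

Note that $0<g'=(1-\sigma)/(1-p)\le1$. On $[-B,B]$ we have $cs\le p\le1-c$. Comparison with the Hellinger and chi-squared distances therefore gives
$$cs(x-y)^2\le\mathrm{KL}\big(\mathrm{Ber}(p(x))\,\|\,\mathrm{Ber}(p(y))\big)\le Cs(x-y)^2. \tag{6}$$
For $t\in[0,1]$ and $x,y,z\in[-B,B]$, define
$$F_t(x,y,z)=\log\big\{1+p(x)(e^{t(g(z)-g(y))}-1)\big\}+t\log\frac{1-p(z)}{1-p(y)} .$$
This is the cumulant generating function, under $x$, of the log-likelihood ratio of $z$ against $y$. In particular, $I_{jl}=\max_t-\sum_uF_t(\theta_j^*(u),\theta_j^*(u),\theta_l^*(u))$.

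**Lemma 1.** *We have $0\le-F_t(x,x,z)\le Cs(x-z)^2$ and $-F_{1/2}(x,x,z)\ge cs(x-z)^2$. Moreover, with $w=|y-x|+|z-z'|$,*
$$|F_t(x,y,z)-F_t(x,x,z')|\le Cs\,(|x-z'|+w)\,w .$$

*Proof.* The function $g(z)-g(y)$ and its first two derivatives are bounded uniformly in $s$, and the argument of the first logarithm is at least $c$. Hence all second derivatives of $F_t$ are at most $Cs$ in absolute value. Since $pg'=p'/(1-p)$, both $F_t$ and its gradient vanish at $(x,x,x)$. Taylor's theorem and the mean value theorem give the two upper bounds. Nonnegativity is Hölder's inequality. Finally, $-F_{1/2}(x,x,z)\ge\frac12(\sqrt{p(x)}-\sqrt{p(z)})^2\ge cs(x-z)^2$. ∎

**Lemma 2.** *Let $Y$ be as in (T1), with each mode of size at most $N$. Suppose that $q\le8n^{1-1/m}$, $1\le R\le n$ and $\delta\ge1$. Put $\Lambda_q=q$ if $m=2$, and $\Lambda_q=\sqrt q\log(2q)$ if $m\ge3$. Then*
$$E\sup_{T\in\mathcal T(q,R),\ \|T\|_F\le\delta}\langle Y,T\rangle\le C\big(\delta\sqrt{snq}+nR^m\Lambda_q\big).$$

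*Proof.* We bound the two integrals in (T1). Let $0<x\le1$.

For each factor $X^{(l)}$, choose a matrix $U_l$ with $q$ columns, orthonormal or zero, that span its column space. Then $T=\mathcal G\times_1U_1\cdots\times_mU_m$ with $\|\mathcal G\|_F=\|T\|_F\le\delta$. The core $\mathcal G$ has the $q\times q$ factors $Z_l=U_l^\top X^{(l)}$, and $\|Z_l\|_F\le R\sqrt N$. It is multilinear in them, with $\|\mathcal G\|_F\le\prod_l\|Z_l\|_F$.

Approximate each $U_l$ within $x/(2m)$ in the operator-norm unit ball, and each $Z_l$ within $x/\{2m(R\sqrt N)^{m-1}\}$ in its Frobenius ball. This approximates $T$ within $x\delta/2+x/2\le x\delta$. By the volume bound, the logarithm of the number of choices is at most
$$mNq\log(C/x)+mq^2\log\{C(R\sqrt N)^m/x\}\le Cnq\log(C/x),$$
because $q\log n\le Cn$. The first term in (T1) is thus at most $C\delta\sqrt{snq}$.

Next, changing one factor row by a vector $v$ changes each entry by at most $R^{m-1}\|v\|_2$. If $m\ge3$, the change is also at most $R^{m-1}\|v\|_\infty$, by Cauchy–Schwarz on two of the other rows. The unit ball of $\mathbb R^q$ has a Euclidean $x$-net of log-size $q\log(3/x)$.

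Rounding coordinates toward zero to multiples of $x$ gives a sup-norm $x$-net inside the ball. Its log-size is at most $\min\{q,x^{-2}\}\log(3q/x)$, as at most $x^{-2}$ coordinates survive. The integrals of these two log-sizes over $(0,1]$ are at most $Cq$ and $C\sqrt q\log(2q)$. Covering the at most $mN$ rows separately bounds the second term in (T1) by $CnR^m\Lambda_q$. ∎

The next lemma reduces the dimension. It combines random-sign hashing (Charikar et al., 2002) with the averaging idea of Maurey (Pisier, 1981).

**Lemma 3.** *Let $d\ge1$, $k=\lceil d^{1/m}\rceil$ and $R=2ec_0\sqrt{\log(2d)}$. For every $\Theta\in\Omega$, there is a random $\bar\Theta\in\mathcal T(2k,R)$ with*
$$\|E\bar\Theta-\Theta\|_\infty\le C/d,\qquad E\|\bar\Theta-\Theta\|_F^2\le Cnk/s .$$

*Proof.* Give column $j$ of $\alpha$ the weight $\|\alpha_{\cdot j}\|_2^2$, and put $\bar w=c_0^2N/k$. The total weight is at most $k\bar w$. Let each column of weight above $\bar w$ form its own block. Pack the other columns greedily, closing a block once its weight reaches $\bar w$. This produces at most $k+1\le2k$ blocks $Q_h$, and each block with several columns has weight at most $2\bar w$.

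Independently for each $j$, draw signs $(\omega_j^{(1)},\dots,\omega_j^{(m)})$ uniformly subject to their product being one. Set
$$X^{(l)}_{\cdot h}=\sum_{j\in Q_h}\omega_j^{(l)}\alpha_{\cdot j},\qquad\widetilde\Theta=\sum_hX^{(1)}_{\cdot h}\circ\cdots\circ X^{(m)}_{\cdot h}.$$
Any proper subset of the $m$ signs of a column is independent and uniform. Hence $E\prod_l\omega_{j_l}^{(l)}=\mathbf 1\{j_1=\dots=j_m\}$, and $E\widetilde\Theta=\Theta$.

For Euclidean vectors $v_j$ and $b\ge2$, the Khintchine and Minkowski inequalities give
$$\Big(E\Big\|\sum_j\omega_j^{(l)}v_j\Big\|_2^b\Big)^{1/b}\le\Big(b\sum_j\|v_j\|_2^2\Big)^{1/2}. \tag{7}$$
The blocks contribute independently to $\widetilde\Theta$, and single-column blocks contribute deterministically. Hölder's inequality and (7) with $b=2m$ yield
$$E\|\widetilde\Theta-\Theta\|_F^2\le2k(4m\bar w)^m\le CN^mk^{1-m}.$$

Applied to rows, (7) gives $(E\|X_i^{(l)}\|_2^b)^{1/b}\le c_0\sqrt b$. Taking $b=4\log(2d)$ shows that $P(\|X_i^{(l)}\|_2>R)\le(2d)^{-4}$. Define $\bar\Theta$ by setting to zero all factor rows of norm above $R$. For each index,
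$$|\tilde\theta_{i_1\dots i_m}-\bar\theta_{i_1\dots i_m}|\le\prod_l\|X_{i_l}^{(l)}\|_2\cdot\mathbf 1\Big\{\max_l\|X_{i_l}^{(l)}\|_2>R\Big\}.$$
By Cauchy–Schwarz, the right side has second moment at most $C/d^2$. This proves the first claim. The second follows from $k^{1-m}+d^{-2}\le2k/d$ and $N^m/d\le Cn/s$. ∎

### A.2 Proof of Proposition 1

Write $k=k_n$, $T=\Theta-\Theta^*$ and $W_e=\varepsilon_ea_e$, with independent signs $\varepsilon_e$. By symmetrization and (T3), it suffices to bound $E\sup\sum_eW_eT_e$ over the same set.

Color the $n$ vertices independently and uniformly with $m$ colors. Let $V_l$ consist of the vertices of color $l$ and the null vertex. A hyperedge $e$ receives distinct colors with probability $\pi_e\ge m!/m^m$. Such hyperedges correspond bijectively to the elements of $V_1\times\dots\times V_m$ other than the all-null index.

Let $Y$ equal $W_e/\pi_e$ at the index of $e$, and zero at the all-null index. Let $T'$ be the restriction of $T$ to $V_1\times\dots\times V_m$. Then $\sum_eW_eT_e$ is the average of $\langle Y,T'\rangle$ over colorings. Also $\|T'\|_F\le\delta$ for every coloring, since $T$ vanishes at the all-null index. It therefore suffices to prove, for a fixed coloring,
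$$E\sup\langle Y,T'\rangle\le C\delta\sqrt{snk}. \tag{8}$$
Here $Y$ satisfies the conditions of (T1), and $\delta\ge1$ and $nk\le\delta\sqrt{snk}$.

*Case $r=k$.* We have $T'\in\mathcal T(2k,\sqrt2c_0)$ and $\Lambda_{2k}\le Ck$, so Lemma 2 gives (8).

*Case $r>k$ and $m=2$.* By (T4), the supremum is at most $C\max a^\top Yb$ over sign vectors. Bernstein's inequality and a union bound over at most $4^N$ pairs bound its expectation by $C(\sqrt{sN^3}+N)\le Cn\sqrt d\le Cnk$.

*Case $r>k$ and $m\ge3$.* Take $R$ from Lemma 3, and let
$$Z=\sup_{S\in\mathcal T(4k,\sqrt2R)}\frac{\langle Y,S\rangle}{\delta^2+\|S\|_F^2}\ \ge0 .$$
Since $k\ge d^{1/m}$, we have $R^m\Lambda_{4k}\le Ck$. Splitting according to the dyadic size of $\|S\|_F/\delta$ and applying Lemma 2,
$$EZ\le\sum_{j\ge0}\frac{C(2^j\delta\sqrt{snk}+nk)}{4^{j-1}\delta^2}\le\frac{C\sqrt{snk}}\delta .$$

Apply Lemma 3 to $\Theta$ and $\Theta^*$, and let $S$ be the restriction of $\bar\Theta-\bar\Theta^*$. Write $\bar E$ for expectation over this auxiliary randomness. Then $S\in\mathcal T(4k,\sqrt2R)$, $\|\bar ES-T'\|_\infty\le C/d$, and $\bar E\|S\|_F^2\le2\delta^2+Cnk/s\le C\delta^2$. With $\|Y\|_1$ the sum of the absolute entries,
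$$\langle Y,T'\rangle\le\bar E\langle Y,S\rangle+C\|Y\|_1/d\le C\delta^2Z+C\|Y\|_1/d .$$
The right side does not depend on $\Theta$, and $E\|Y\|_1\le Cnd$. This proves (8). ∎

### A.3 Proof of Theorem 1

*Upper bound.* The loss is at most $4B^2$, so we may assume $d\ge1$. The quantity $\varphi\{\mathcal L(\Theta)-\mathcal L(\Theta^*)\}+G(\Theta)$ is the sum of the Kullback–Leibler divergences over $\mathcal E$. By (6),
$$cs|\widehat\Theta-\Theta^*|_{\mathcal E}^2\le G(\widehat\Theta)+\varphi\xi. \tag{9}$$
For $A\ge1$, put $\delta_j^2=4^jA(nk_n+t+\varphi\xi)/s$. Let $Z_j$ be the supremum in Proposition 1 at radius $\delta_j$.

Apply (T2) with $v=s\delta_j^2$, $b=2B$ and $x=t+j\le s\delta_j^2/A$. With probability at least $1-\sum_{j\ge1}e^{-t-j}\ge1-e^{-t}$,
$$Z_j+\varphi\xi\le Cs\delta_j^2/\sqrt A\qquad\text{for all }j\ge1 .$$
If $A$ is a large constant, (9) then rules out $\delta_{j-1}<|\widehat\Theta-\Theta^*|_{\mathcal E}\le\delta_j$ for every $j\ge1$. Hence $\operatorname{MSE}\le\delta_0^2/\varphi$, which is the stated bound.

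*Lower bound.* Let $k=\max\{1,\min\{r,\lfloor d^{1/m}\rfloor\}\}$ and $\tau^2=c'\min\{k^{m-1}/d,\,1/k\}$, with a small constant $c'\le1$. Take disjoint vertex sets $Q_1,\dots,Q_k$ of size $\lfloor n/(2k)\rfloor$. This size is at least $2m$, because $k\le n^{1-1/m}$.

Embed the vertices of $Q_j$ at the $j$th standard basis vector. Embed each of the at least $n/2$ remaining vertices at $\tau(w_{i1},\dots,w_{ik},0,\dots,0)$, with $w_{ij}\in\{-1,1\}$. All these rows have norm at most one.

A hyperedge made of $i$ and $m-1$ vertices of $Q_j$ has $\theta_e=\tau w_{ij}$. These families of hyperedges are disjoint for different $(i,j)$. The MSE between two configurations is therefore at least $c\tau^2k^{1-m}/n$ times their Hamming distance.

Flipping $w_{ij}$ changes $\theta_{u\cup\{i\}}$ by at most $2\tau\prod_{v\in u}|\alpha_{vj}|$, and $\sum_{v\le n}\alpha_{vj}^2\le2n/k$. By (6), neighbors have divergence at most
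$$Cs\tau^2\sum_{l=0}^{m-1}(2n/k)^l\le Cd\tau^2k^{1-m}\le Cc'\le1/2 .$$
By (T5), the minimax risk is at least $c\tau^2k^{2-m}$. This is of order $k/d$ if $d\ge1$, and of constant order otherwise. ∎

### A.4 Proof of Theorem 2

No constant below depends on $\zeta$, and $\zeta_0$ is chosen small enough at the end. Assumption A gives $\eta\le1/6$. Since $\gamma\le2B$, condition (4) forces $d\ge1$ and $\eta n\ge\zeta^{-2}\ge m$. By Assumption C, for $j,l\in V_0$ and any $S\subset V_0$ with $|S|\le3$,
$$\|\theta_j^*-\theta_l^*\|_{-S}\ge\rho_{jl}-3\zeta\max\{\rho_{jl},\gamma\}. \tag{10}$$

**Step 1: most fitted profiles are accurate.** Fix $i\in V_0\cup\{0\}$, and apply Theorem 1 to run $i$ with $t=2I\le Cd\gamma^2$. Each hyperedge occurs in at most $m$ profiles. Hence there is an event $\mathcal G_i$ of probability at least $1-e^{-2I}$, determined by the hyperedges avoiding $i$, on which
$$\frac1n\sum_{j\ne i}\|\hat\theta_j-\theta_j^*\|_{-\{i,j\}}^2\le C(\epsilon+\gamma^2/n)\le C\eta\zeta^2\gamma^2 .$$
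On $\mathcal G_i$, all but $\eta n$ of the vertices $j\ne i$ satisfy $\|\hat\theta_j-\theta_j^*\|_{-\{i,j\}}\le C\zeta\gamma$. Call $j$ *good* if it satisfies this bound and is regular. At most $2\eta n$ regular vertices, and at most $3\eta n$ vertices in all, are not good. By Assumption A, every regular vertex has at least $4\eta n$ good vertices within distance $\zeta\gamma$.

**Step 2: the templates follow the communities.** We work on $\mathcal G_i$. Take a maximal subset of $V_0$ with pairwise distances above $2\zeta\gamma$, and assign each good vertex to its nearest member. Each member receives all good vertices within $\zeta\gamma$ of it, so these groups are admissible in (2). Using the true profiles of the members as templates shows that the minimum of (2) is at most $C\zeta\gamma$.

Consider a group $S_l$ of the minimizer. It contains at least $\eta n\ge m$ good vertices, and each such vertex $j'$ satisfies
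$$\|\theta_{j'}^*-f_l\|_{-\{i,j'\}}\le C\zeta\gamma .$$
For good $j,j'\in S_l$, this gives $\|\theta_j^*-\theta_{j'}^*\|_{-\{i,j,j'\}}\le C\zeta\gamma$. By (10), $\rho_{jj'}\le C\zeta\gamma<\gamma$. The good vertices of $S_l$ thus belong to one community, which we call the *label* of $f_l$.

It also follows that $\|\theta_j^*-f_l\|_{-\{i,j'\}}\le C\zeta\gamma$. Sum the square of this bound over $m$ distinct good vertices $j'\in S_l$. Every $u\in\mathcal U$ omits at least one of them, so
$$\|\theta_j^*-f_l\|_{-\{i\}}\le C\zeta\gamma\qquad\text{for every good }j\in S_l .$$
At most $3\eta n$ vertices are ungrouped, so every regular vertex has a grouped good vertex within distance $\zeta\gamma$. We have proved two facts about run $i$, both in the norm $\|\cdot\|_{-\{i\}}$.

- **(P1)** Each template is within $C\zeta\gamma$ of the profile of a regular vertex with the same label.
- **(P2)** The profile of each regular vertex, including $i$ when $i\ne0$, is within $C\zeta\gamma$ of a template with the same label.

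**Step 3: linkage.** On $\mathcal G_0$, (P1) shows that run-$0$ templates with different labels are at distance at least $(1-C\zeta)\gamma$. By (P1), (P2) and Assumption B, two templates with the same label are joined by a chain of such templates with steps at most $(\kappa+C\zeta)\gamma$. All $K$ labels occur, by (P2). For small $\zeta$, single linkage therefore returns exactly the label classes. Name the clusters accordingly, which fixes one permutation for all vertices.

Now let $i\in V_0$, and suppose that $\mathcal G_0\cap\mathcal G_i$ holds. By (P1) for run $i$ and (P2) for run $0$, each run-$i$ template is within $C\zeta\gamma$ of a run-$0$ template with the same label. By (P1) and (10), it is at distance at least $(1-C\zeta)\gamma$ from those with other labels. Thus $\hat\psi_i=\psi_i^*$ whenever (3) selects a template with label $\psi_i^*$.

**Step 4: the likelihood comparison.** Condition on the hyperedges avoiding $i$, and suppose that $\mathcal G_i$ holds. The templates of run $i$ are then fixed, while the variables $a_{u\cup\{i\}}$ keep their law.

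Let $f$ be the template given by (P2) for vertex $i$. Let $f'$ be any template with another label, and let $j$ be its vertex from (P1), so that $\rho_{ij}\ge\gamma$. Choose $t$ attaining $I_{ij}$. By Markov's inequality, the probability that (3) is at least as large at $f'$ as at $f$ is at most
$$\exp\Big\{\sum_{u\not\ni i}F_t\big(\theta_i^*(u),f(u),f'(u)\big)\Big\}.$$
By Lemma 1 and Cauchy–Schwarz, replacing $f,f'$ by $\theta_i^*,\theta_j^*$ changes the exponent by at most $Cd(\rho_{ij}+\zeta\gamma)\zeta\gamma$. By Lemma 1 and Assumption C, restoring the terms with $i\in u$ then changes it by at most $Cd\zeta^2\rho_{ij}^2$. In view of (1), the exponent is at most
$$-I_{ij}+C\zeta d\rho_{ij}^2\le-(1-C\zeta)I_{ij}\le-(1-C\zeta)I .$$

A union bound over the templates and the two exceptional events gives, for every $i\in V_0$,
$$P(\hat\psi_i\ne\psi_i^*)\le2e^{-2I}+\frac1{4\eta}e^{-(1-C\zeta)I}\le\frac1\eta e^{-(1-C\zeta)I},$$
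where failure of $\mathcal G_0$ is counted as an error. Finally, (4) and $\epsilon\ge1/d$ give $1/\eta\le\zeta^2d\gamma^2\le C\zeta I\le e^{C\zeta I}$. Averaging over $i$, and counting every vertex outside $V_0$ as an error, completes the proof. ∎

### A.5 Proof of Theorem 3

Condition (4) gives $1/d=o(\gamma^2)$. Hence $d\to\infty$ and $M/n\le d^{-2}+n^{-1}=o(\gamma^2)$. It also gives $\eta n\ge\zeta^{-2}\{n/(4B^2d)+1\}\ge M$.

*(a)* Declare the new vertices regular. Each has the same profile as $j_0$ or $j_1$, and the index family $\mathcal U$ gains $O(Mn^{m-2})$ elements. Every $\rho_{jl}^2$ thus changes by $O(M/n)=o(\gamma^2)$, and every $I_{jl}$ by $O(dM/n)=o(I)$. Assumptions A and B and condition (4) persist with the stated parameters. Assumption C holds as soon as $\zeta'\ge C/(\gamma\sqrt n)$.

*(b)* The reduction to testing follows the approach of Zhang and Zhou (2016). Let $S$ be the set of new vertices. Given an estimator, relabel it by the permutation $\pi$ that best matches $\psi^*$ on the original vertices.

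We claim that the relabeled estimator makes at most $(n+M)\operatorname{err}$ errors on $S$. This is clear if $(n+M)\operatorname{err}\ge M$. Otherwise the permutation $\pi'$ attaining $\operatorname{err}$ makes fewer than $M$ errors on the original vertices, and so does $\pi$. If $\pi\ne\pi'$, every vertex of some community is mislabeled by one of the two. That community would have fewer than $2M$ vertices, whereas it has at least $6\eta n$. Hence $\pi=\pi'$, which proves the claim.

Let $P_k=\bigotimes_{u\in\mathcal U}\mathrm{Ber}(p_{j_ku})$ for $k=0,1$, and let $\beta=\frac12\sum\min\{P_0,P_1\}$ be the Bayes error of testing between them. The value $t$ attaining $I$ lies in $(0,1)$, and $Q=e^IP_0^{1-t}P_1^t$ is a product of Bernoulli laws with means at most $s$.

Under $Q$, the variable $\Lambda=\log(P_1/P_0)$ has mean zero, by optimality of $t$. Its variance is at most $Cd\rho_{j_0j_1}^2\le CI$. Since $\min\{P_0,P_1\}\ge e^{-I}e^{-|\Lambda|}Q$, Jensen's inequality gives
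$$\beta\ge\tfrac12\exp(-I-C\sqrt I).$$

For each $e$ with $|e\cap S|\ge2$, generate $a_e$ as the product of independent variables $a_e'\sim\mathrm{Ber}(s)$ and $a_e''\sim\mathrm{Ber}(\sigma(\theta_e))$. Let $S'$ be the set of new vertices that lie in no such $e$ with $a_e'=1$. Each new vertex is outside $S'$ with probability at most $Cs(M-1)n^{m-2}\le C/d$.

Reveal all the $a_e'$ and the bits of $w$ outside $S'$. For $i\in S'$, the data then depend on $w_i$ only through $(a_{u\cup\{i\}})_{u\in\mathcal U}$, which has law $P_{w_i}$. These are $|S'|$ independent testing problems, independent of the remaining data. Any estimator makes at least $\beta|S'|$ errors on $S'$ in conditional expectation, and makes none with conditional probability at most $(1-\beta)^{|S'|}$.

We have $E|S'|\ge M/2$, and $P(|S'|<M/2)\le C/d$ by Markov's inequality. Together with the claim and $M\ge n/d^2$, these give both bounds. ∎

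### A.6 Proofs of the corollaries

*Proof of Corollary 1.* Constants here may also depend on $c_1$, but not on $c_2$ or $c_3$. Let $V_0$ consist of the vertices within $c_2\Delta_n$ of their centers. For small $c_3$, at most $\eta n$ vertices are outside $V_0$, each community has at least $7\eta n$ regular vertices, and $\eta n\ge m$. By multilinearity, regular vertices of the same community satisfy $\rho_{jl}\le Cc_2\Delta_n$.

If $j$ and the $m-1$ elements of $u$ are regular, then $\theta_j^*(u)$ is within $Cc_2\Delta_n$ of the corresponding entry of $\mathcal B^*$. Each label pattern occurs for at least $(6\eta n)^{m-1}\ge c(n/K)^{m-1}$ ordered tuples of distinct regular vertices. Therefore $\gamma\ge c\Delta_n-Cc_2\Delta_n\ge c\Delta_n/2$ for small $c_2$.

For $j,l,v\in V_0$, put $h=\theta_j^*-\theta_l^*$. Let $u$ omit $v$ and have at most $m-2$ elements. For each of the at least $6\eta n$ regular vertices $v'\notin u$ in the community of $v$,
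$$h(u\cup\{v\})^2\le2h(u\cup\{v'\})^2+Cc_2^2\Delta_n^2 .$$
Averaging over $v'$ and summing over $u$ gives $\|h\mathbf 1\{v\in u\}\|^2\le C\rho_{jl}^2/(\eta n)+Cc_2^2\Delta_n^2$.

Fix $\kappa=1/2$ and a constant $\zeta\le\zeta_0$ for which $1-C\zeta\ge1/2$ in Theorem 2. Choosing $c_2$ and then $c_3$ small gives Assumptions A–C and (4). The result follows from Theorem 2 and $I\ge cd\Delta_n^2$. ∎

*Proof of Corollary 2.* Uniformly in its arguments,
$$-F_t(x,x,z)=s\{(1-t)\sigma(x)+t\sigma(z)-\sigma(x)^{1-t}\sigma(z)^t\}+O(s^2).$$
The sets $u$ with $|u|<m-1$ form an $O(1/n)$ fraction of $\mathcal U$. The strong law for U-statistics applies to the others, uniformly in $t$ and in the two embeddings being compared, by equicontinuity on a compact set. The sample is almost surely asymptotically dense in each $A_k$. Hence $I/d\to D/(m-1)!$, and (1) shows that $\gamma$ is bounded away from zero.

We have $\rho_{jl}\le c_0^{m-1}\|\alpha_j^*-\alpha_l^*\|_2$. For fixed $h>0$, cover each $A_k$ by finitely many balls of radius $h$ centered in it. Each ball has positive mass and $\eta\to0$, so each eventually contains at least $6\eta n$ embeddings. This gives Assumption A with $\zeta=O(h)$, and connectedness of $A_k$ gives Assumption B for small $h$.

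For every fixed $\zeta$, Assumption C and (4) hold for large $n$. Letting $h\to0$ slowly gives $\zeta\to0$. Finally, $n\gamma^2\to\infty$ and $\log d=o(I)$. ∎
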